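# On deciding from a sample of claims which asymptotic ruin formula holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For large initial surplus, the ruin probability in the classical risk model is usually described by the Cramér–Lundberg formula or by a single big jump formula. We show how to choose between them from $n$ i.i.d. claims of unknown distribution. We count the largest claims that must be capped to raise the empirical adjustment coefficient as much as doubling the premium would. The count is of order $n$ under Cramér's condition, and it is $o_P(\sqrt n)$ for strong subexponential claims. This gives a rule that almost surely makes only finitely many errors. The rule also covers all claims with a subexponential integrated tail and a finite moment of some order above one. If any rule continuous in the data separates a class of distributions from the Cramér class, then so does the count, with a suitable threshold. In contrast, no rule separates light-tailed from strong subexponential claims, and no rule based only on the $o(n)$ largest claims chooses correctly between the two formulas. Exponential tails can be separated from strong subexponential tails by the $k_n$ largest claims if and only if $k_n/\sqrt n\to\infty$.

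*Keywords:* Ruin probability; Adjustment coefficient; Subexponential distribution; Discernibility; Order statistics.

## 1 Introduction

Let the surplus of an insurer be
$$U_t=u+ct-\sum_{j=1}^{N_t}X_j,$$
where $u\ge0$, $c>0$, and $\{N_t\}$ is a Poisson process with intensity $\lambda$. The claims $X_j\ge 0$ are i.i.d. copies of $X$, independent of $\{N_t\}$, with distribution $F=1-\overline F$ and mean $\mu$. The ruin probability is $\psi(u)=\mathbb P(\inf_t U_t<0)$. Put $\beta=\lambda/c$ and $\rho=\beta\mu$, and let $\mathcal P$ be the set of claim distributions with $0<\rho<1$. We write $\pi(u)=\int_u^\infty\overline F(x)dx$ for the stop-loss premium and $F_e=1-\pi/\mu$ for the integrated tail distribution. Define
$$\Phi(r)=\beta\int_0^\infty e^{rx}\overline F(x)dx,\qquad \Lambda=\sup\{\Phi(r):r\ge0,\ \Phi(r)<\infty\}.\tag{1.1}$$

There are two classical descriptions of $\psi(u)$ for large $u$. By *Cramér's condition* we mean $\Lambda>1$, that is, $\Phi(R)=1$ has a root and $\Phi$ is finite slightly beyond it. Let $\mathcal C\subset\mathcal P$ be the class where it holds. Then (Asmussen and Albrecher (2010))
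$$\psi(u)\sim C_Re^{-Ru},\qquad C_R=\frac{1-\rho}{R\,\Phi'(R)}.\tag{1.2}$$
For $\gamma\ge0$, write $G\in\mathcal S(\gamma)$ if, as $x\to\infty$, $\overline G(x-y)/\overline G(x)\to e^{\gamma y}$ for all $y$ and $\overline{G*G}(x)/\overline G(x)\to2\int e^{\gamma y}dG(y)<\infty$. The class $\mathcal S=\mathcal S(0)$ consists of the subexponential distributions. If $F_e\in\mathcal S(\gamma)$ and $\Lambda<1$, then (Embrechts and Veraverbeke (1982))
$$\psi(u)\sim C_B\,\beta\pi(u),\qquad C_B=\frac{1-\rho}{(1-\Lambda)^2}.\tag{1.3}$$
For heavy-tailed claims $\Lambda=\rho$. The usual sufficient condition for $F_e\in\mathcal S$ is that $F$ is *strong subexponential*, written $F\in\mathcal S^*$:
$$\int_0^x\overline F(x-y)\overline F(y)dy\sim2\mu\overline F(x).$$
This class contains the Pareto (with finite mean), lognormal and heavy-tailed Weibull distributions; see Klüppelberg (1988).

Nonparametric estimators of $\psi(u)$ for fixed $u$ have been studied by Hipp (1989), Pitts (1994) and many others. Zhang, Yang and Yang (2014) found that their kernel estimator deteriorates for large $u$, especially for heavy-tailed claims. They suggested estimating the asymptotic form of $\psi$ instead. They noted that the tail behavior of the claims would have to be checked first, and left this problem open. Work on large $u$ generally takes the regime as given. Grandell (1979) and Csörgő and Teugels (1990) estimate $R$ under exponential moment conditions, and Henkes, van Parys and Zwart (2026) use classes whose tails are controlled in advance. For sums of claims, Huang, Lam and Liu (2024) show how differently the empirical distribution performs for light and heavy tails.

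Tests for extreme value domains of attraction, such as that of Hasofer and Wang (1992), do not settle the question, because exponential and lognormal claims lie in the same domain. The closest work we know is Asmussen and Lehtomaa (2017), who use the single big jump principle to distinguish log-concave densities from heavy-tailed ones. The general theory of hypotheses that can be decided with finitely many errors is developed in Dembo and Peres (1994); see also Devroye and Lugosi (2002).

In this paper we show that the tail behavior cannot be checked in general, but that the choice between (1.2) and (1.3) can nevertheless be made. One explicit statistic separates the whole of $\mathcal C$ from the whole of $\mathcal S^*$. It also separates $\mathcal C$ from every distribution satisfying the hypotheses of (1.3) and having a moment of order above one (Theorems 1 and 2). The same statistic separates from $\mathcal C$ every class that any continuous rule can (Theorem 3). Several neighbouring questions cannot be decided by any rule (Theorem 4), and methods that use only the extreme claims are insufficient (Theorem 5).

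Section 2 constructs the statistic, and Section 3 contains the assumptions and results. Examples are given in Section 4 and concluding remarks in Section 5. The longer proofs are in Appendices A and B.

## 2 The statistic

We assume that $\beta$ is known and that claims $X_1,\dots,X_n$ are observed. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the claims in decreasing order, $F_n$ their empirical distribution, and
$$\hat\Phi_n(r)=\beta\int_0^\infty e^{rx}\overline F_n(x)dx,\qquad \hat\rho_n=\hat\Phi_n(0).$$
If $X_{(1)}>0$, this function increases continuously from $0$ to $\infty$ on the real line. Define $\hat R_n$ and $\hat r_n$ by
$$\hat\Phi_n(\hat R_n)=1,\qquad\hat\Phi_n(\hat r_n)=2.\tag{2.1}$$
These are the empirical adjustment coefficients for the premium rates $c$ and $2c$. They exist whatever the true tail is, so we ask how many claims they depend on. For $1\le k\le n$ put
$$B_n(k)=\beta\int_0^{X_{(k)}}e^{\hat r_nx}\overline F_n(x)dx .\tag{2.2}$$
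This is the Lundberg function of the claims capped at $X_{(k)}$, evaluated at $\hat r_n$. It is nonincreasing in $k$, and $B_n(1)=2$. Our statistic is
$$\hat k_n=\max\{k:B_n(k)>1\}.\tag{2.3}$$
If all claims are zero we put $B_n=0$ and $\hat k_n=0$.

The inequality $B_n(k)\le1$ says that the capped claims have adjustment coefficient at least $\hat r_n$ at the original premium. Thus $\hat k_n$ is the number of largest claims that must be capped to gain as much as by doubling the premium.

Given integers $1\le k_n\le n$ with $k_n=o(n)$, the rule is
$$\text{choose (1.2) if }\hat k_n\ge k_n,\qquad\text{choose (1.3) otherwise.}\tag{2.4}$$
The constants in the two formulas are estimated by
$$\hat C_R=\frac{1-\hat\rho_n}{\hat R_n\hat\Phi_n'(\hat R_n)},\qquad\hat C_B=\frac{1-\hat\rho_n}{(1-B_n(k_n))^2}.\tag{2.5}$$

## 3 Assumptions and asymptotic properties

All claim distributions below belong to $\mathcal P$ unless stated otherwise. A *rule* is a sequence of measurable functions $\varphi_n:[0,\infty)^n\to[0,1]$. It *separates* $\mathcal A_1$ from $\mathcal A_0$ if $\mathbb E_F\varphi_n\to1$ for each $F\in\mathcal A_1$ and $\mathbb E_F\varphi_n\to0$ for each $F\in\mathcal A_0$. "Eventually" means for all large $n$.

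**Assumption B** One of the following conditions holds.

**(B1)** For every $\epsilon>0$ there is $K$ such that
$$\int_K^{z-K}\overline F(z-y)\overline F(y)dy\le\epsilon\overline F(z),\qquad z\ge2K.$$

**(B2)** $\mathbb EX^p<\infty$ for some $p\in(1,2)$, and for every $\epsilon>0$ there is $K$ such that
$$\iint_{y_1,y_2>K,\ y_1+y_2>z}\overline F(y_1)\overline F(y_2)dy_1dy_2\le\epsilon\pi(z),\qquad z\ge0.\tag{3.1}$$

**Remark 1** By Lemma 2, (B1) holds if $F\in\mathcal S^*$, or if $F_e\in\mathcal S(\gamma)$ with $\gamma>0$. Inequality (3.1) holds whenever $F_e\in\mathcal S(\gamma)$ with $\gamma\ge0$. It is a form, for $F_e$, of the single big jump property of Beck, Blath and Scheutzow (2015).

**Proposition 1** *Let $F\in\mathcal P$ and $k_n=o(n)$. Almost surely, $\liminf B_n(k_n)\ge\Lambda\wedge2$. Moreover, almost surely, $\liminf\hat k_n/n>0$ if $\Lambda>1$, and $\hat k_n/n\to0$ if $\Lambda\le1$.*

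This does not yet give a rule, since it provides no rate for $\hat k_n/n\to0$. The next proposition supplies one.

**Proposition 2** *Let $k_n=o(n)$. Then $B_n(k_n)\to\Lambda\wedge2$*

*(a) in probability, if (B1) holds and $\liminf k_n/\sqrt n>0$;*

*(b) almost surely, if (B1) holds and $\liminf k_n/\sqrt{n\log n}>0$;*

*(c) almost surely, if (B2) holds and eventually $k_n\ge n^{1-\delta}$ for some $\delta<(1-1/p)/2$.*

**Proposition 3** *Let $\mathcal K\subset\mathcal P\setminus\mathcal C$ be weakly compact and $0<\epsilon<1$. There is $\eta>0$ such that $\hat k_n<\epsilon n$ for every $n$ and every sample whose empirical distribution is within Lévy distance $\eta$ of $\mathcal K$.*

We can now state the main results.

**Theorem 1** *(a) If $F\in\mathcal C$, then $\liminf\hat k_n/n>0$ almost surely.*

*(b) If $\Lambda<1$ and (B1) holds, in particular if $F\in\mathcal S^*$, then $\hat k_n/\sqrt n\to0$ in probability and $\hat k_n/\sqrt{n\log n}\to0$ almost surely.*

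*(c) If $\Lambda<1$ and (B2) holds, then for some $\delta>0$, almost surely $\hat k_n\le n^{1-\delta}$ eventually.*

**Proof.** Part (a) is in Proposition 1. Note that $\hat k_n<k$ if and only if $B_n(k)\le1$. For (b), apply Proposition 2 with $k_n=\lceil\theta\sqrt n\rceil$ and $k_n=\lceil\theta\sqrt{n\log n}\rceil$, where $\theta>0$ is arbitrary. For (c), apply it with $k_n=\lceil n^{1-\delta}\rceil$. □

**Theorem 2** *Let $k_n=\lceil n/\log n\rceil$.*

*(a) If $F\in\mathcal C$, then almost surely rule (2.4) eventually chooses (1.2), $\hat R_n\to R$ and $\hat C_R\to C_R$.*

*(b) Suppose that $F_e\in\mathcal S(\gamma)$ for some $\gamma\ge0$ and that $\Lambda<1$. Suppose also that $F\in\mathcal S^*$ or $\mathbb EX^p<\infty$ for some $p>1$. Then almost surely rule (2.4) eventually chooses (1.3), and $\hat C_B\to C_B$.*

**Proof.** The statements on the rule follow from Theorem 1 and Lemma 2. The rest of (a) is classical: the convex functions $\hat\Phi_n$ converge almost surely to $\Phi$ near $R$, so they and their derivatives converge locally uniformly. In (b), $\hat\rho_n\to\rho$, and $B_n(k_n)\to\Lambda$ by Proposition 2. □

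**Remark 2** In the boundary case $\Lambda=1$, Proposition 1 still gives $\liminf B_n(k_n)\ge1$. Comparing $B_n(k_n)$ with $(1+\hat\rho_n)/2$ therefore separates all distributions with $\Lambda\ge1$ from those in Theorem 2(b) with $\gamma=0$.

**Remark 3** The Poisson structure is not needed for Theorem 1. Suppose that we observe the i.i.d. increments $\xi_j$ of a random walk with finite negative mean and $\mathbb P(\xi>0)>0$. An example is a claim minus the premium received since the previous claim in a renewal model. Take $X=\xi^+$ and $g(r)=\int_0^\infty e^{-rz}\mathbb P(\xi^->z)dz$. For $r\ge 0$, replace $\beta$ by $1/g(r)$ in (1.1), and by its empirical version $1/\hat g_n(r)$ in (2.1) and (2.2), with $r=\hat r_n$ in (2.2). For $r>0$, the equation $\Phi(r)=1$ becomes $\mathbb Ee^{r\xi}=1$. The function $g$ is positive, continuous and decreasing, and $\hat g_n\to g$ uniformly on $[0,\infty)$ almost surely. Hence the proofs of Propositions 1 and 2 apply, with $\beta$ replaced by a sequence having a positive finite limit.

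The next theorem shows that nothing is lost by restricting attention to $\hat k_n$. Condition (ii) and the step from (i) to (ii) follow Dembo and Peres (1994). The new point is (iii).

**Theorem 3** *For a class $\mathcal A\subset\mathcal P\setminus\mathcal C$ the following are equivalent.*

*(i) Some rule consisting of continuous functions separates $\mathcal C$ from $\mathcal A$.*

*(ii) $\mathcal A$ is covered by countably many weakly closed sets of distributions on $[0,\infty)$, each disjoint from $\mathcal C$.*

*(iii) There is a sequence $k_n=o(n)$ such that, for every $F\in\mathcal A$, almost surely $\hat k_n<k_n$ eventually.*

**Proof.** Under (i), the sets $\{F:\mathbb E_F\varphi_n\le1/2\text{ for all }n\ge N\}$, $N\ge1$, are as required in (ii).

Assume (ii), with closed sets $A_1,A_2,\dots$. For $N\ge2$ let $\mathcal K_N$ consist of the $F\in A_1\cup\dots\cup A_N$ with $\rho\le1-1/N$ and $\mathbb P(X\ge1/N)\ge1/N$. Both restrictions are weakly closed, and the first gives tightness. So the $\mathcal K_N$ are increasing compact subsets of $\mathcal P\setminus\mathcal C$ that cover $\mathcal A$. Let $\eta_N$ be given by Proposition 3 for $\mathcal K_N$ and $\epsilon=1/N$. Choose $N_n\to\infty$ so slowly that $n^{-1/3}<\eta_{N_n}$ eventually. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely $\sup_x|F_n(x)-F(x)|\le n^{-1/3}$ eventually. Hence (iii) holds with $k_n=\lceil n/N_n\rceil$.

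Under (iii), the rule $\varphi_n=(1\wedge n(B_n(k_n)-1)^+)(1\wedge nX_{(1)})$ is continuous. It separates $\mathcal C$ from $\mathcal A$ by Proposition 1. □

The last two theorems concern arbitrary measurable rules. They are proved in Appendix A.

**Theorem 4** *No rule separates*

*(a) the light-tailed distributions from $\mathcal S^*$;*

*(b) $\mathcal C$ from the distributions $F\in\mathcal S$ with all moments finite;*

*(c) $\mathcal C$ from the distributions with $F_e\in\mathcal S$.*

Thus in Theorem 2(b) subexponentiality of $F_e$ cannot be replaced by that of $F$, and the additional hypothesis cannot be dropped.

**Theorem 5** *Let $1\le k_n\le n$, and let $\mathcal E$ be the class of $F$ with $\overline F(x)\sim\kappa e^{-\gamma x}$ for some $\kappa,\gamma>0$.*

*(a) If $k_n=o(n)$, no rule depending only on $X_{(1)},\dots,X_{(k_n)}$ separates $\{F:\Lambda=\infty\}$ from $\mathcal S^*$.*

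*(b) Some rule depending only on $X_{(1)},\dots,X_{(k_n)}$ separates $\mathcal E$ from $\mathcal S^*$ if and only if $k_n/\sqrt n\to\infty$.*

*(c) There is $F\in\mathcal S^*$ for which $\log\hat k_n/\log n\to1/2$ in probability along a subsequence. Hence the exponent in Theorem 1(b) is best possible.*

**Remark 4** Both $\Lambda=\infty$ and $F\in\mathcal S^*$ are properties of the tail alone. By Theorems 1 and 5(a), they can be separated using the whole sample, but not using any vanishing fraction of largest claims.

## 4 Examples

The first two examples use parameter settings of Zhang, Yang and Yang (2014).

**Example 1** Let $\lambda=1$, $c=1.5$ and $\overline F(x)=e^{-x}$. Then $\Phi(r)=2/(3(1-r))$, $\Lambda=\infty$ and $\hat r_n\to2/3$. The equation $\frac23\int_0^Ke^{-x/3}dx=1$ gives $\overline F(K)=1/8$. The proof of Proposition 1 shows that $\hat k_n/n\to1/8$ almost surely.

**Example 2** Let $\lambda=1$, $c=1.1$ and $\overline F(x)=(1+x/5)^{-6}$. Then $F\in\mathcal S^*$ and $\hat k_n=o_P(\sqrt n)$. With $k_n=\lceil n/\log n\rceil$ we have $B_n(k_n)\to10/11$ and $\hat C_B\to11$ almost surely.

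**Example 3** Let $\overline F(x)=e^{-x}(1+x)^{-2}$, so that $\mu\approx0.404$ and $\Lambda=\beta$. The integral in (B1) is at most $8\overline F(z)/(1+K)$. Hence $\hat k_n=o_P(\sqrt n)$ when $\beta<1$, while $\hat k_n$ is of order $n$ when $1<\beta<1/\mu$. The same claims fall in different regimes for different premiums, and the statistic detects the change.

## 5 Concluding remarks

The choice between the two asymptotic ruin formulas can be made from claim data under the hypotheses of Theorem 2, although light and heavy tails cannot be told apart in general.

The guarantees hold for each fixed $F$. They cannot be uniform, because every claim distribution is a total variation limit of bounded ones, and these satisfy Cramér's condition. We have not studied finite sample performance. When the rule chooses (1.3), Theorem 2 reduces the estimation of $\psi(u)$ for large $u$ to that of $\pi(u)$. Extrapolating $\pi$ beyond the data still requires a tail model.

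## A Proofs of Propositions 1–3 and Theorems 4–5

We generate claims as $X_j=Q_F(V_j)$, where the $V_j$ are i.i.d. uniform on $(0,1)$ and $Q_F(v)=\inf\{x\ge0:\overline F(x)\le v\}$. Samples from different distributions are coupled by using the same $V_j$. The events $D_n(v)$ are defined in Lemma 1.

**Proof of Proposition 1.** Let $r^*=\sup\{r\ge0:\Phi(r)\le2\}<\infty$. The function $\Phi$ is left-continuous, and it is continuous and strictly increasing where it is finite. Hence $\Phi(r^*)=\Lambda\wedge2$, $\Phi<2$ to the left of $r^*$, and $\Phi>2$ to the right. By the strong law, almost surely $\hat\Phi_n(r)\to\Phi(r)\in(0,\infty]$ for all rational $r$. Therefore $\hat r_n\to r^*$, and $\hat r_n>0$ eventually. By the Glivenko–Cantelli theorem, almost surely for every $K$,
$$\beta\int_0^Ke^{\hat r_nx}\overline F_n(x)dx\to I(K):=\beta\int_0^Ke^{r^*x}\overline F(x)dx.\tag{A.1}$$
Also $I(K)\uparrow\Lambda\wedge2$ as $K$ increases to the right endpoint of $F$.

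If $k\le n\overline F_n(K)$, then $X_{(k)}>K$, and $B_n(k)$ is at least the left side of (A.1). If $k>n\overline F_n(K)$, it is at most that quantity. It follows that $\liminf B_n(k_n)\ge I(K)$ whenever $\overline F(K)>0$. It also follows that
$$\liminf\hat k_n/n\ge\overline F(K)\ \text{ if }I(K)>1,\qquad\limsup\hat k_n/n\le\overline F(K)\ \text{ if }I(K)<1.$$
If $\Lambda>1$, some $K$ has $I(K)>1$ and $\overline F(K)>0$. If $\Lambda\le1$, the support is unbounded and $I(K)<1$ for all $K$. This proves all the assertions. □

**Proof of Proposition 2.** Since $B_n\le2$, by Proposition 1 we may assume $\Lambda<2$, and only an upper bound is needed. The support is then unbounded, so $Z:=X_{(k_n)}\to\infty$ almost surely. Write $k=k_n$ and $r=\hat r_n$. Fix $\epsilon>0$ and take $K$ from (B1) or (B2). We may assume $Z\ge K+2$ and $0<r\le r^*+1$. Put
$$t=\int_K^{Z-1}e^{rx}\overline F(x)dx.$$
We show that, on suitable events,
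$$t^2\le2\epsilon\int_0^\infty e^{rz}\overline F_n(z)dz=4\epsilon/\beta.\tag{A.2}$$
Squaring an exponential moment in this way is familiar from the theory of convolution tails; see Foss and Korshunov (2007). Here we must also know that the sample represents the tail accurately almost as far as $2Z$.

*Under (B1).* Work on $D_n(v_n)$ with $v_n=\frac k{2n}\wedge\frac{k^2}{4\epsilon n^2}$. By Lemma 1, $\overline F\ge k/(2n)$ on $[0,Z)$. Apply (B1) at $z=2Z-1$ and keep only $y\in(Z-1,Z)$. This gives
$$\epsilon\overline F(2Z-1)\ge(k/2n)^2.$$
Hence $\overline F(2Z-1)\ge v_n$, and so $\overline F\le2\overline F_n$ on $[0,2Z-1]$. A second use of (B1) gives
$$t^2\le\int_{2K}^{2Z-2}e^{rz}\int_K^{z-K}\overline F(z-y)\overline F(y)\,dy\,dz\le\epsilon\int_0^{2Z-2}e^{rz}\overline F(z)dz,$$
and (A.2) follows.

In case (a), Lemma 1 gives $\limsup\mathbb P(D_n(v_n)^c)\le2e^{-c_0/\epsilon}$, with $c_0>0$ independent of $\epsilon$. In case (b), the probabilities $\mathbb P(D_n(v_n)^c)$ are summable when $\epsilon$ is small.

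*Under (B2).* Let $\pi_n(z)=\int_z^\infty\overline F_n(x)dx$. By Lemmas 1 and 3, almost surely we eventually have both $D_n(k/2n)$ and
$$\sup_z|\pi_n(z)-\pi(z)|\le k^2/(8\epsilon n^2).$$
By (3.1), $\epsilon\pi(2Z-2)\ge\pi(Z-1)^2\ge(k/2n)^2$. Hence $\pi\le2\pi_n$ on $[0,2Z-2]$. Write $t^2$ as a double integral and use the identity $e^{rs}=1+\int_0^{2Z-2}re^{rz}\mathbf 1_{(s>z)}dz$, valid for $0\le s\le2Z-2$. Then (3.1) gives
$$t^2\le\epsilon\Big(\pi(0)+\int_0^{2Z-2}re^{rz}\pi(z)dz\Big)\le2\epsilon\Big(\pi_n(0)+\int_0^\infty re^{rz}\pi_n(z)dz\Big).$$
By Fubini's theorem this is (A.2).

*Conclusion.* Since $\overline F$ is nonincreasing and $Z-2\ge K$, we have $\int_{Z-1}^Ze^{rx}\overline F(x)dx\le e^rt$. On the events above, $\overline F_n\le\frac32\overline F$ on $[0,Z)$. By (A.2),
$$\beta\int_K^Ze^{rx}\overline F_n(x)dx\le\tfrac32\beta(1+e^r)t\le6e^{r^*+1}\sqrt{\beta\epsilon}.$$
With (A.1), this gives $B_n(k_n)\le\Lambda+6e^{r^*+1}\sqrt{\beta\epsilon}+o(1)$ on those events. Letting $\epsilon\downarrow0$ proves (a), (b) and (c). □

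**Proof of Proposition 3.** Suppose not. By compactness there are empirical distributions $G_j$ converging weakly to some $F\in\mathcal K$, and numbers $r_j$, such that
$$\beta\int_0^\infty e^{r_jx}\overline G_j(x)dx=2,\qquad\beta\int_0^\infty e^{r_jx}\overline G_j(x)\mathbf 1_{(\overline G_j(x)\ge\epsilon)}dx>1.$$
For large $j$ the second integrand vanishes outside a fixed bounded interval, so $r_j$ is bounded below. Since $F$ is not concentrated at zero, the first identity bounds $r_j$ above. Pass to a subsequence with $r_j\to r$. We have $\overline G_j\to\overline F$ almost everywhere, so Fatou's lemma and its reverse form give
$$1\le\beta\int_0^\infty e^{rx}\overline F(x)\mathbf 1_{(\overline F(x)\ge\epsilon)}dx\le\Phi(r)\le2.$$
In particular $r>0$. If $\Phi(r)>1$, then $\Lambda>1$. If $\Phi(r)=1$, then $\overline F$ vanishes almost everywhere on $\{\overline F<\epsilon\}$, so the support is bounded and $\Lambda=\infty$. Both cases contradict $F\notin\mathcal C$. □

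For the remaining proofs we take $\beta=1$. Multiplying all claims by $\beta$ achieves this without changing $\rho$, $\Lambda$ or $\hat k_n$. Let $m_0(x)=e^{-4x}$ and
$$w_{p,\gamma}(x)=pe^{-\gamma x}(1+\gamma x)^{-2}.$$
Direct calculation, splitting the convolution integral at its midpoint, gives
$$w_{p,\gamma}(x-y)\le e^{3\gamma y}w_{p,\gamma}(x),\qquad\int_0^\infty e^{\gamma x}w_{p,\gamma}(x)dx=\frac p\gamma,\qquad w_{p,\gamma}*w_{p,\gamma}\le\frac{8p}\gamma w_{p,\gamma},\tag{A.3}$$
where $0\le y\le x$.

**Proof of Theorem 4.** We use the usual diagonal argument. We choose nonincreasing functions $m_j$, $j\ge1$, with $m_j(0)=p_j\downarrow0$ and $\sum_{j\ge1}\int m_j\le1/2$. Put
$$\overline F^{(J)}=\max_{0\le j\le J}m_j,\qquad\overline F=\sup_{j\ge0}m_j.$$
These distributions have $\rho\le3/4$. Suppose that the rule satisfies
$$\limsup_n\mathbb E_{F^{(J)}}\varphi_n=1\tag{A.4}$$
at every stage. Having chosen $m_1,\dots,m_J$, take $n_J>n_{J-1}$ with $\mathbb E_{F^{(J)}}\varphi_{n_J}\ge3/4$, and then require $p_{J+1}\le1/(4n_J)$. The quantile functions of $F$ and $F^{(J)}$ agree at all $v>p_{J+1}$. Hence $\mathbb E_F\varphi_{n_J}\ge1/2$ for all $J$. It therefore suffices to put every $F^{(J)}$ in the first class and $F$ in the second, while allowing each $p_j$ to be arbitrarily small.

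(a) Take $m_j=w_{p_j,\gamma_j}$ with $\gamma_j=4^{-j}$ and $p_j\le2^{-j-1}\gamma_j$. Each $F^{(J)}$ is light-tailed. By (A.3), Lemma 4 applies with $\ell_0=4$ and $\ell_j=3\gamma_j$. Thus $F\in\mathcal S^*$.

(b) Take $m_j(x)=p_j\exp(-2^{-j}x-\sqrt{p_jx})$ with $p_j\le2^{-j^2-j-1}$. All moments of $F$ are finite, since $\int x^km_j(x)dx\le k!\,p_j2^{j(k+1)}$. For $F^{(J)}$ we have
$$2=\int_0^\infty p_Je^{-\sqrt{p_Jx}}dx\le\Phi(2^{-J})<\infty,$$
so $F^{(J)}\in\mathcal C$. The function $H=-\log\overline F$ is a minimum of concave functions, and $H'$ decreases to zero. Pitman (1980) proved that in this situation $F\in\mathcal S$ if $\int_0^\infty e^{xH'(x)-H(x)}H'(x)dx<\infty$. The set where $\overline F=m_0$ is bounded and contributes a finite amount. The set where $\overline F=m_j$, $j\ge1$, contributes at most
$$\int_0^\infty p_je^{-\sqrt{p_jx}/2}\Big(2^{-j}+\frac{\sqrt{p_j}}{2\sqrt x}\Big)dx=8\cdot2^{-j}+2p_j.$$
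These terms are summable, so $F\in\mathcal S$.

(c) Take $m_j=p_j\mathbf 1_{[0,z_j)}$, where $p_jz_j=1/(4j^2)$, $z_1\ge1$ and $z_j\ge2z_{j-1}$. The tail of $F^{(J)}$ is eventually $e^{-4x}$, so $F^{(J)}\in\mathcal C$. For $z_{j-1}\le x<z_j$,
$$\pi(x)-\pi(2x)\le x\overline F(x)\le xe^{-4x}+\frac1{4j^2},\qquad\pi(x)\ge\sum_{i>j}\frac{p_iz_i}2\ge\frac1{8(j+1)}.$$
Hence $\pi(2x)\sim\pi(x)$. So $F_e$ has a slowly varying tail and is subexponential. □

**Proof of Theorem 5.** (a) Suppose that such a rule exists. Use the construction of Theorem 4(a). It suffices to verify (A.4). Fix $J$, put $\gamma=\gamma_J$, and let
$$\overline G=\overline F^{(J)}\vee\sup_ie^{-\gamma z_i}\mathbf 1_{[0,z_i)},$$
where $z_1\ge1$, $z_{i+1}\ge z_i+1$ and $\sum_iz_ie^{-\gamma z_i}<1/4$. Then $G\in\mathcal P$ and $\overline G(x)\le e^{-\gamma x}$. Each interval $[z_i-1,z_i)$ contributes at least $e^{-\gamma}$ to $\int e^{\gamma x}\overline G(x)dx$. By monotone convergence, $G$ has $\Lambda=\infty$.

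The quantile functions of $G$ and $F^{(J)}$ agree on the interval $(e^{-\gamma z_{i+1}},\overline F^{(J)}(z_i))$. Given $z_i$, choose $n_i>n_{i-1}$ with $k_{n_i}/n_i\le\overline F^{(J)}(z_i)/i$. Then choose $z_{i+1}$ with $n_ie^{-\gamma z_{i+1}}\le1/i$. By Markov's inequality, the $k_{n_i}$ smallest of $n_i$ uniform variables all lie in that interval with probability at least $1-2/i$. Hence
$$\mathbb E_{F^{(J)}}\varphi_{n_i}\ge\mathbb E_G\varphi_{n_i}-2/i\to1.$$

(b) *Sufficiency.* By discarding claims we may assume $k_n=o(n)$. Put $j_n=\lceil k_n/\sqrt n\rceil$, $Z=X_{(k_n)}$, $Z'=X_{(j_n)}$ and
$$W_n=\frac n{j_n}\int_Z^{Z'-Z}\overline F_n(y)\overline F_n(Z'-y)dy,$$
with $W_n=0$ if $Z'\le2Z$. This depends only on the $k_n$ largest claims. The event $D_n(j_n/2n)$ has probability tending to one, and on it Lemma 1 applies to both $Z$ and $Z'$.

Let $F\in\mathcal S^*$. Once $Z\ge K$, (B1) gives $W_n\le\frac94\frac n{j_n}\epsilon\overline F(Z')\le\frac92\epsilon$. So $W_n\to0$ in probability.

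Let $F\in\mathcal E$. Then $\gamma Z=\log(n/k_n)+O(1)$ and $\gamma Z'=\log(n/j_n)+O(1)$, so $\gamma(Z'-2Z)=\log j_n+O(1)\to\infty$. The integrand is at least a constant times $e^{-\gamma Z'}$, which is of order $j_n/n$. So $W_n\to\infty$ in probability. The rule $\mathbf 1_{(W_n>1)}$ therefore separates the two classes.

*Necessity.* Suppose that $k_n\le A\sqrt n$ for infinitely many $n$, where $A\ge1$, and that $\mathbb E_G\varphi_n\to1$ for all $G\in\mathcal E$. We construct $\overline F=\sup_jm_j$, adding two functions at each stage.

Put $\theta_0=1$. Before stage $J\ge1$, all functions already chosen are at most $e^{-\theta_{J-1}x}$. Put $\gamma=\theta_{J-1}/4$ and $\delta=2^{-J}$. Choose $0<\kappa<\gamma/2$ so small that
$$\frac\kappa\gamma\Big(3+\log\frac{4A^2}{\kappa\delta}\Big)\le2^{-J}.\tag{A.5}$$
For a large $n=n_J$ with $k_n\le A\sqrt n$, define $q,p,a,b$ by
$$q=\frac{2A}{\sqrt n}=\kappa e^{-\gamma a},\qquad p=\frac\delta n=\kappa e^{-\gamma b}.$$
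Then set
$$m_{2J-1}(x)=m(x):=q\wedge\kappa e^{-\gamma x},\qquad m_{2J}=w_{p,1/b},\qquad\theta_J=1/b.$$
Both $a$ and $b$ are of order $\log n$, and $\gamma(b-2a)=\log(4A^2/(\kappa\delta))>0$. We take $n$ so large that

- $6/b\le\gamma$, $e^3q(a+2/\gamma)\le2^{-J-2}$ and $pb\le2^{-J-2}$;
- $e^{-4\gamma x}\le\kappa e^{-\gamma x}$ for $x\ge a$;
- $q$ is smaller than the value of $p$ at the preceding stage.

Then $\rho\le3/4$ and, whatever the later stages are,
$$\overline F(x)=\kappa e^{-\gamma x},\qquad a\le x\le b.\tag{A.6}$$

We check Lemma 4 with $\ell_0=4$, $\ell_{2J-1}=\gamma$ and $\ell_{2J}=3/b$. Condition (i) is clear. Condition (ii) follows from
$$\int_0^\infty e^{3y/b}m(y)dy\le e^3q(a+2/\gamma),\qquad\int_0^\infty e^{y/(4b)}m_{2J}(y)dy\le pb.$$
For (iii), (A.3) gives $m_{2J}*m_{2J}\le8pb\,\overline F$. For $z\le a$ we have $m*m(z)\le qa\,m(z)$. Since $m(y)=\kappa e^{-\gamma y-\gamma(a-y)^+}$, symmetry gives
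$$m*m(z)\le2\kappa^2e^{-\gamma z}\int_0^{z/2}e^{-\gamma(a-y)^+}dy\le\kappa^2e^{-\gamma z}\big((z-2a)^++2/\gamma\big).$$
For $a\le z\le b$ this is at most $2^{-J}m(z)$, by (A.5). For $z=b+t$ with $t\ge0$, we have $m_{2J}(z)\ge pe^{-3z/b}\ge pe^{-3-\gamma t/2}$. Therefore
$$\frac{m*m(z)}{m_{2J}(z)}\le e^3\kappa e^{-\gamma t/2}(b-2a+t+2/\gamma)\le e^3\,2^{-J}.$$
Thus (iii) holds, and $F\in\mathcal S^*$.

Finally, $\overline G(x)=e^{-4x}\vee\kappa e^{-\gamma x}$ defines a member of $\mathcal E$ that does not depend on $n_J$. By (A.6), the quantile functions of $F$ and $G$ agree on $(p,q)$. The $k_n$ smallest uniform variables lie in $(p,q)$ with probability at least $1-\delta-o(1)$, because $np=\delta$ and $nq=2A\sqrt n\ge2k_n$. Taking $n_J$ large, we get $\mathbb E_F\varphi_{n_J}\ge1-2^{1-J}$. So the rule fails at $F$.

(c) Use the last construction with $A=1$ and no rule. At stage $J$ put
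$$\eta=2^{-J-2},\qquad a'=(1+2\eta)a<b,\qquad s=\frac{\log a}{(1+\eta)a},\qquad r=\gamma-s.$$
As $n=n_J\to\infty$ with $J$ fixed, $e^{-sa}/s\to\infty$ and $e^{-sa'}/s\to0$. Also $n\overline F(a')$ is of order $n^{1/2-\eta}$. On $D_n(\overline F(a'))$, whose probability tends to one, (A.6) gives
$$\hat\Phi_n(r)\ge\frac\kappa2\int_a^{a'}e^{-sx}dx\to\infty.$$
So on this event, for large $n$, we have $\hat r_n<r$, and at least $n^{1/2-2\eta}$ claims exceed $a'$. With probability at least $1-\delta$ no claim exceeds $b$. Moreover,
$$\mathbb E\int_{a'}^be^{rx}\overline F_n(x)dx\le\kappa e^{-sa'}/s\to0.$$
Hence, with probability at least $1-\delta-o(1)$, we have $\int_0^{a'}e^{\hat r_nx}\overline F_n(x)dx>1$ and $\hat k_n\ge n^{1/2-2\eta}$. These bounds use only (A.6), so we can choose $n_J$ to make this probability at least $1-2^{1-J}$. Together with Theorem 1(b), this proves (c). □

## B Lemmas and proofs

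Let $\Gamma_n(t)=n^{-1}\#\{j\le n:V_j<t\}$, so that $\overline F_n(x)=\Gamma_n(\overline F(x))$. The probability bound in the first lemma is standard; see Wellner (1978).

**Lemma 1** *For $0<v\le1$, the event*
$$D_n(v)=\{t/2\le\Gamma_n(t)\le3t/2\text{ for all }t\in[v,1]\}$$
*has probability at least $1-2e^{-nv/12}$. If $v\le k/(2n)$, then on this event $\overline F(X_{(k)})\le2k/n$, and for all $x<X_{(k)}$,*
$$\overline F(x)\ge\frac k{2n},\qquad\tfrac12\overline F(x)\le\overline F_n(x)\le\tfrac32\overline F(x).$$

**Proof.** The process $\Gamma_n(t)/t$ is a martingale as $t$ decreases. Doob's inequality, applied to its exponentials, bounds the two deviation probabilities by the binomial Chernoff bounds at $t=v$. These are at most $e^{-nv/12}$ and $e^{-nv/8}$.

If $x<X_{(k)}$, then $\overline F_n(x)\ge k/n>\Gamma_n(v)$. Hence $\overline F(x)>v$, and the displayed inequalities follow. Since $\overline F_n(X_{(k)})<k/n$, either $\overline F(X_{(k)})<v$ or $\overline F(X_{(k)})\le2\overline F_n(X_{(k)})<2k/n$. □

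**Lemma 2** *If $F\in\mathcal S^*$, then (B1) holds. If $F_e\in\mathcal S(\gamma)$ with $\gamma\ge0$, then for every $\epsilon>0$ inequality (3.1) holds for some $K$. If in addition $\gamma>0$, then (B1) holds.*

**Proof.** Let $F\in\mathcal S^*$. Each of the ranges $y\le K$ and $y\ge z-K$ contributes at least $\overline F(z)\int_0^K\overline F(y)dy$ to the full convolution integral. So the ratio of the integral in (B1) to $\overline F(z)$ has upper limit at most $2\pi(K)$ as $z\to\infty$. Choose $K_0$ and $z_0$ such that this ratio is at most $\epsilon$ for $z\ge z_0$. Since the integral decreases with $K$, (B1) holds with $K=K_0\vee z_0$.

Let $F_e\in\mathcal S(\gamma)$, and let $Y_1,Y_2$ be independent with distribution $F_e$. For $z>2K$,
$$\mathbb P(Y_1+Y_2>z,\ Y_1\wedge Y_2>K)=\overline{F_e*F_e}(z)-2\int_0^K\overline F_e(z-y)dF_e(y).$$
After division by $\overline F_e(z)$, this tends to $2\int_K^\infty e^{\gamma y}dF_e(y)$. Enlarging $K$ as before gives (3.1) for $z\ge2K$. For $z\le2K$ the left side of (3.1) is constant and the right side is nonincreasing, so (3.1) holds for all $z$.

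If $\gamma>0$, the inequalities $\pi(x)-\pi(x+1)\le\overline F(x)\le\pi(x-1)-\pi(x)$ show that $\overline F/\pi$ lies between two positive constants for large $x$. The integral $\int_K^{z-K}\pi(z-y)\overline F(y)dy$ is at most the left side of (3.1), and (B1) follows. □

**Lemma 3** *If $\mathbb EX^p<\infty$ with $1<p<2$, then for every $\delta\in(0,1-1/p)$, almost surely*
$$\Delta_n:=\int_0^\infty|\overline F_n(x)-\overline F(x)|dx=O(n^{-\delta}).$$

**Proof.** We have $\mathbb E|\overline F_n(x)-\overline F(x)|\le2\overline F(x)\wedge\sqrt{\overline F(x)/n}$ and $\overline F(x)\le x^{-p}\mathbb EX^p$. Splitting the integral at $n^{1/p}$ gives $\mathbb E\Delta_n=O(n^{1/p-1})$. As the norm of a sample mean, $\Delta_n$ is a reverse submartingale. Hence
$$\mathbb P\Big(\sup_{n\ge N}\Delta_n>N^{-\delta}\Big)=O(N^{\delta+1/p-1}).$$
The Borel–Cantelli lemma along $N=2^j$ completes the proof. □

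**Lemma 4** *Let $m_0,m_1,\dots$ be continuous nonincreasing functions from $[0,\infty)$ to $(0,1]$, with $m_0(0)=1$ and $m_j(0)\to0$. Put $\overline F=\sup_jm_j$. Suppose that positive numbers $\ell_j\downarrow0$ satisfy*

*(i) $m_j(x-y)\le e^{\ell_jy}m_j(x)$ for $0\le y\le x$;*

*(ii) $\sum_j\int_0^\infty e^{\ell_{j+1}y}m_j(y)dy<\infty$;*

*(iii) $\sum_{j\ge1}\sup_z\,m_j*m_j(z)/\overline F(z)<\infty$.*

*Then $F$ is strong subexponential.*

**Proof.** By (i), $\overline F(z)\ge m_j(0)e^{-\ell_jz}$ for every $j$, so $\overline F$ decays more slowly than any exponential. By (ii) and monotonicity, each $m_j$ decays exponentially. Hence $m_j(z-y)$ and $m_j*m_j(z)$ are $o(\overline F(z))$ for fixed $j$ and $y$. With (i), this gives $\limsup_z\overline F(z-y)/\overline F(z)\le e^{\ell_jy}$ for every $j$. Thus $\overline F(z-y)\sim\overline F(z)$.

The supremum defining $\overline F$ is attained at each point. If $\overline F(y)=m_i(y)$ and $\overline F(z-y)=m_j(z-y)$ with $i<j$, their product is at most $e^{\ell_{i+1}y}m_i(y)\overline F(z)$. The case $i>j$ is symmetric. Therefore
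$$\frac1{\overline F(z)}\int_K^{z-K}\overline F(y)\overline F(z-y)dy\le2\sum_i\int_K^\infty e^{\ell_{i+1}y}m_i(y)dy+\sum_i\frac{m_i*m_i(z)}{\overline F(z)}.$$
The last sum tends to zero as $z\to\infty$, by (iii) and dominated convergence. The first sum tends to zero as $K\to\infty$, by (ii). The two remaining ranges of integration together contribute $2\int_0^K\overline F(y)dy+o(1)$. So the full convolution integral is asymptotic to $2\mu\overline F(z)$. □
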